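# Regularization-wise double descent in wide two-layer ReLU networks: A finite-time mechanism and how to eliminate it

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of a neural network can be double-descent shaped as a function of its weight decay. Yilmaz and Heckel explained this behavior for linear regression. For two-layer ReLU networks they observed it in experiments, and removed it by penalizing the second layer more than the first. We prove that both effects occur in such networks, through a mechanism that ridge regression does not have.

We train both layers from Kaiming initialization by gradient flow with a vanishing random perturbation, for a time proportional to the logarithm of the width, and let the width tend to infinity. For every training set with non-parallel inputs, the outcome has a phase transition between kernel interpolation and global minimization of the regularized loss. Of the two weight decays, only that of the first layer determines where the transition occurs.

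We then compute the limiting risk on both sides exactly, for a Gaussian linear model with one dominant feature, random coefficients on the other features, and dimension proportional to the sample size. For suitable feature variances, both valleys of the curve are arbitrarily close to the noise level and the peak between them is arbitrarily high. In this model we also find the exact ratio of the two weight decays at which double descent disappears, and show that early stopping eliminates it as well.

## 1 Introduction

Classical learning theory suggests that the risk of an estimator is U-shaped in any parameter that controls its complexity. Neural networks often violate this expectation. Their risk can fall, rise, and fall again as a function of the model size, the training time, or the inverse of the weight decay [BHMM19, NKB+20].

Yilmaz and Heckel [YH22] studied the last of these effects. They showed that the risk of underparameterized ridge regression is approximately a sum of bias-variance tradeoffs, one per feature, which can add up to a double descent curve. They then observed double descent for a two-layer ReLU network trained on Gaussian linear data. A larger penalty on the second layer removed it and lowered the best risk. For a convolutional network, early stopping removed it. They left a theory for networks open, since the phenomenon occurs where linearization around the initialization fails.

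There is a second obstacle to such a theory. Because the ReLU is homogeneous, rescaling the layers turns the loss with weight decays $(\lambda_1,\lambda_2)$ into the loss with the single weight decay $\sqrt{\lambda_1\lambda_2}$ [NTS15]. For minimizers of the loss, a fixed ratio $\lambda_2/\lambda_1$ therefore only shifts the risk curve along the logarithmic axis. An explanation of the layer-wise remedy has to involve the training trajectory.

In this paper we follow that trajectory for a network of width $m\to\infty$, trained for a time $T\propto\log m$ by slightly perturbed gradient flow. Our contributions are:

- For every training set with non-parallel inputs, there is a phase transition at $2\lambda_1T=\log m$. Below it, the network is a kernel interpolant. Above it, the network globally minimizes the loss with weight decay $\sqrt{\lambda_1\lambda_2}$ (Theorem 1).

- For a high-dimensional Gaussian linear model with one dominant feature and random remaining coefficients, we obtain the exact limiting risk on both sides (Theorem 2). Above the transition, it is the risk of ridge regression with *half* of the data. Below it, it is the risk of ridge regression with *all* of the data and a penalty generated by the ReLU itself. The resulting double descent can have an arbitrarily large ratio of peak to valleys (Proposition 1).

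- In the same model, double descent occurs if and only if $\lambda_2/\lambda_1$ is below an explicit critical value. Penalizing only the second layer also eliminates it, and under an explicit condition strictly improves the best risk. Early stopping eliminates it too (Propositions 2 and 3).

Thus one mechanism reproduces the double descent and both remedies reported in [YH22]. Our results are asymptotic, with the width growing before the sample size. They do not show that this mechanism is responsible for any particular experiment.

## 2 Related works

Model-wise double descent is well understood for linear regression [HMRT22], and epoch-wise double descent has been explained by superposed bias-variance tradeoffs [HY21]. In the regularization parameter, multiple local minima are known for the ridge risk [YH22] and its cross-validation estimate [SFUB21]. Exact risk formulas for global minimizers under weight decay have been derived for networks with quadratic activation [ETZK25].

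Weight decay is known to drive networks out of the kernel regime. Lewkowycz and Gur-Ari [LG20] showed that it shrinks the tangent kernel exponentially. Closest to Theorem 1, Lyu et al. [LJL+24] proved a sharp transition in time from a kernel predictor to a KKT point of a minimum-norm problem. They consider smooth homogeneous models with large initialization and a single vanishing weight decay, and they show for diagonal linear networks that the transition can hurt generalization. The idea of such a transition is theirs. Theorem 1 treats ReLU networks at standard initialization with two different weight decays.

More recently, Xu et al. [XLZX26] analyzed how weight decay aligns the neurons of univariate ReLU networks, under assumptions on the trajectory. Kim [Kim26] showed that a homogeneous network relaxes toward the predictor of its current kernel. We are not aware of an earlier exact risk curve across the transition, or of a proof that layer-wise weight decay removes double descent.

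Our proofs use several known ideas. The growth argument for global convergence goes back to Chizat and Bach [CB18], and injecting fresh neurons to sustain it is due to Wei et al. [WLLM19]. We analyze minimizers through their convex formulation [Bac17] and a dual certificate, as in [DP15, AS21, WHCP22]. Boursier and Flammarion [BF25] found that unregularized gradient flow from small initialization fits least squares separately on two half-spaces, for inputs with a margin and $n\gtrsim d^3\log d$. We find a similar structure for regularized minimizers with Gaussian inputs and $n\asymp d$. That the nonlinear part of a high-dimensional kernel acts as a ridge penalty is known from [EK10, LR20, BMR21].

## 3 The trained network as a function of the regularization parameters

### 3.1 Network and training

Consider the network $f(x)=\sum_j a_j\,\mathrm{relu}(w_j^\top x)$ on $\mathbb R^d$, with parameters $\Theta=(W,a)$. It starts with $m$ neurons and independent Kaiming weights $w_j\sim\mathcal N(0,\frac2dI)$ and $a_j\sim\mathcal N(0,\frac2m)$.

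Let $(x_i,y_i)_{i\le n}$ be the training set. We write $|\cdot|$ for the Euclidean norm. For $q,q'\in\mathbb R^n$ we use the normalized quantities
$$\langle q,q'\rangle=\frac1n\sum_iq_iq_i',\qquad \|q\|_k=\Big(\frac1n\sum_i|q_i|^k\Big)^{1/k}.$$
Inside these expressions, a function stands for its vector of values on the training inputs. The $L^2$ norm under the test input distribution $P$ is $\|\cdot\|_P$.

The regularized loss is
$$L(\Theta)=\frac12\|y-f\|_2^2+\frac{\lambda_1}2\|W\|_F^2+\frac{\lambda_2}2|a|^2 .$$
With $\lambda=\sqrt{\lambda_1\lambda_2}$, it is bounded below by
$$J_\lambda(\Theta)=\frac12\|y-f\|_2^2+\lambda\sum_j|a_j||w_j| .$$
For $\lambda>0$, rescaling the neurons shows that $L$ and $J_\lambda$ have the same infimum over networks of all widths. We denote it by $J^*_\lambda$.

With the residual $r=y-f$, gradient flow on $L$ reads
$$\dot w_j=a_jh_j-\lambda_1w_j,\qquad \dot a_j=h_j^\top w_j-\lambda_2a_j,\qquad h_j=\frac1n\sum_ir_ig_{ij}x_i. \tag{1}$$
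Here $g_{ij}=\mathbf 1\{w_j^\top x_i>0\}$, except that any value in $[0,1]$ is allowed when $w_j^\top x_i=0$. Our results hold for every absolutely continuous solution of this differential inclusion.

Gradient flow on ReLU networks can stop at spurious stationary points, so we perturb it. At each time $t=1,2,\dots$ we add one neuron, called a *seed*. Its output weight is zero, and its first-layer weight is drawn independently and uniformly from the sphere of radius $(\log m)^{-2}$. Adding a seed changes no prediction. Over a time of order $\log m$, the total norm of all added weights tends to zero.

### 3.2 The first layer sets a phase transition

For $\zeta\sim\mathcal N(0,I)$, define the arc-cosine kernel [CS09]
$$k(x,x')=4\,\mathbb E[\mathrm{relu}(\zeta^\top x)\,\mathrm{relu}(\zeta^\top x')]=x^\top x'+\mathbb E[|\zeta^\top x||\zeta^\top x'|].$$
Let $K$ be its Gram matrix on the training inputs. For $\nu\ge0$, the kernel ridge estimate is
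$$f^{\rm ker}_\nu(x)=\sum_ik(x,x_i)\,[(K+n\nu I)^{-1}y]_i .$$

**Theorem 1.** *Fix a training set with nonzero, pairwise non-parallel inputs, a distribution $P$ with finite second moment, and $\tau>0$. Run the perturbed flow until time $T=\tau\log m$. As $m\to\infty$, the following hold in probability.*

*(a) If $\lambda_1,\lambda_2>0$ are fixed and $2\lambda_1\tau<1$, then $\|f_T-f_0^{\rm ker}\|_P\to0$.*

*(b) If $\lambda_1,\lambda_2>0$ are fixed and $2\lambda_1\tau>1$, then $J_\lambda(\Theta_T)\to J_\lambda^*$, where $\lambda=\sqrt{\lambda_1\lambda_2}$.*

*(c) If $\lambda_1=0$ and $\lambda_2=\nu m/(2d)$ for a fixed $\nu>0$, then $\|f_T-f_\nu^{\rm ker}\|_P\to0$.*

The seeds are needed only for part (b).

The two layers play different roles. The initial random features have squared norm of order $m$, and only $\lambda_1$ erases them. Once they are gone, only the product $\lambda_1\lambda_2$ matters. Increasing $\lambda_2/\lambda_1$ therefore moves the transition to a larger effective penalty $\lambda$ and leaves both phases unchanged.

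In case (a) the limit does not depend on $\tau$. Such a run looks converged, although its parameters are far from a minimizer.

## 4 Network risk as a function of the regularization parameter

### 4.1 Data model and risk

We consider a Gaussian linear model with diagonal covariance, in which one feature dominates. The input is $x=(u,v)\in\mathbb R\times\mathbb R^p$, and
$$y=\theta u+b^\top v+z,\qquad u\sim\mathcal N(0,s),\quad v\sim\mathcal N(0,\Sigma),\quad z\sim\mathcal N(0,\sigma^2),$$
with $u,v,z$ independent. The vector $b\sim\mathcal N(0,\rho^2I/p)$ is drawn once, and the $n$ training examples are iid given $b$. The constants $\sigma,\rho>0$ are fixed. As $n\to\infty$, we assume:

1. $p/n\to\gamma\in(0,\infty)$.
2. The diagonal entries of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to a distribution $G$.
3. $\theta\to\infty$, $\theta^2/s\to0$, and $s\le n^{1/4}$.

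The growth of $\theta$ and $s$ may be arbitrarily slow. The mean-squared risk of $f$ is $\sigma^2+R(f)$, where
$$R(f)=\|f-\theta u-b^\top v\|_P^2$$
is the excess risk.

We express our results through the limiting excess risk of ridge regression with $\phi$ features per example and penalty $\mu>0$:
$$\mathcal R_\phi(\mu)=\frac{\rho^2\kappa\,(I_1-I_2)+\sigma^2\phi I_2}{1-\phi I_2},\qquad I_k=\int\Big(\frac t{t+\kappa}\Big)^k dG(t). \tag{2}$$
Here $\kappa>0$ is the unique solution of $\kappa(1-\phi I_1)=\mu$. This function is U-shaped for every $G$, with its minimum at $\mu=\phi\sigma^2/\rho^2$ (Lemma 3). Different feature scales alone thus produce no double descent in this model.

### 4.2 Risk of the trained network

We parameterize the weight decays and the training time by fixed constants $\mu,\omega,\tau>0$:
$$\lambda_1=\frac{\theta\mu}{2\omega},\qquad\lambda_2=\frac{\theta\mu\omega}2,\qquad T=\frac{\tau\log m}\theta .$$
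So $\mu$ is the regularization strength, and $\omega^2=\lambda_2/\lambda_1$. Ordinary weight decay is $\omega=1$. Define
$$\mu_c=\frac\omega\tau,\qquad \mu_0=\Big(1-\frac2\pi\Big)\gamma\int t\,dG(t).$$

**Theorem 2.** *Consider the model of Section 4.1 and the perturbed flow of Section 3.1. For $\mu\ne\mu_c$, let*
$$\bar R(\mu)=\begin{cases}\mathcal R_{2\gamma}(\mu),&\mu>\mu_c,\\[2pt] \mathcal R_\gamma(\mu_0),&\mu<\mu_c.\end{cases}\tag{3}$$
*Then, for every $\delta>0$,*
$$\lim_{n\to\infty}\limsup_{m\to\infty}\ \mathbb P\big(|R(f_T)-\bar R(\mu)|>\delta\big)=0 .$$
*If instead $\lambda_1=0$ and $\lambda_2=\nu m/(2d)$ with $\nu>0$ fixed, the same holds with the limit $\mathcal R_\gamma(\mu_0+\nu)$.*

As the weight decay decreases, the risk first follows the U-shaped curve $\mathcal R_{2\gamma}$. Along this branch, the network behaves like two neurons, each of which fits the examples on one side of the hyperplane $u=0$. These two neurons have about $2d$ parameters, so the branch can rise very high when $n\approx2d$, even though the network is arbitrarily wide. Below $\mu_c$, training ends before the random features are erased, and the risk jumps to that of the kernel interpolant. A downward jump is the second descent.

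For example, let $\Sigma=I$, $\gamma=1/2$, $\rho=\sigma=1$, $\omega=1$, and $\tau=10$. As $1/\mu$ increases, the excess risk falls from $1$ to $0.62$, rises to $1.30$, and drops to $0.50$.

The effect can be arbitrarily strong.

**Proposition 1.** *Let $\gamma=1/2$ and $\omega=1$. For every $\delta>0$ there are $G,\rho,\tau$ and strengths $\mu_1>\mu_2>\mu_3>\mu_c$ such that*
$$\bar R(\mu_1)\ge\frac{\sigma^2}\delta,\qquad\bar R(\mu_2)\le\delta\sigma^2,\qquad\bar R(\mu_3)\ge\frac{\sigma^2}\delta,\qquad\bar R(\mu)\le\delta\sigma^2\ \text{ for all }\mu<\mu_c .$$

This separates the mechanism from the linear one in [YH22]. There, the excess risk is a sum of nonnegative bias terms that increase in $\mu$ and nonnegative variance terms that decrease in $\mu$. The value of such a sum at an intermediate strength is at most the sum of its values at the two ends. Its peak is therefore at most twice its higher valley.

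### 4.3 Eliminating double descent with scaled regularization

We say that a curve *has double descent* if its value at some strength strictly exceeds its values at both some larger and some smaller strength. Let $\mu_*=2\gamma\sigma^2/\rho^2$ be the minimizer of $\mathcal R_{2\gamma}$, and set
$$\bar\mu=\sup\{\mu\in(0,\mu_*]:\ \mathcal R_{2\gamma}(\mu)>\mathcal R_\gamma(\mu_0)\},\qquad\sup\emptyset=0 .$$

**Proposition 2.** *The limiting risk curves of Theorem 2 have the following properties.*

*(a) The curve $\bar R$ has double descent if and only if $\lambda_2/\lambda_1<(\tau\bar\mu)^2$.*

*(b) For $\lambda_2/\lambda_1=(\tau\mu_*)^2$ it has no double descent, and no other fixed ratio gives a smaller value of $\inf_\mu\bar R(\mu)$.*

*(c) The curve $\nu\mapsto\mathcal R_\gamma(\mu_0+\nu)$, obtained by penalizing only the second layer, has no double descent. If $\mu_0<\gamma\sigma^2/\rho^2$, its minimum is strictly below $\inf_\mu\bar R(\mu)$ for all $\omega$ and $\tau$.*

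In particular, whenever ordinary weight decay gives double descent in this model, a sufficiently larger penalty on the second layer eliminates it. A larger penalty on the first layer never does. This is the direction found experimentally in [YH22].

In the example above, the critical ratio is $100$. Penalizing only the second layer lowers the best excess risk from $0.50$ to $0.41$.

### 4.4 Relation to early stopping

The curve (3) depends on $\omega$ and $\tau$ only through $\omega/\tau$. Multiplying the ratio $\lambda_2/\lambda_1$ by four thus has the same effect as halving the training time.

We can also choose the stopping time separately for each strength. Let $\bar R_{\rm es}(\mu)$ be the smallest value of (3) over the stopping times $\tau'\log m/\theta$ with $0<\tau'\le\tau$ and $\tau'\mu\ne\omega$.

**Proposition 3.** *In the setting of Theorem 2,*
$$\bar R_{\rm es}(\mu)=\begin{cases}\min\{\mathcal R_{2\gamma}(\mu),\mathcal R_\gamma(\mu_0)\},&\mu>\mu_c,\\ \mathcal R_\gamma(\mu_0),&\mu\le\mu_c,\end{cases}$$
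*and this curve has no double descent.*

## 5 Conclusion

Weight decay penalizes the learned function, and it also erases the random features present at initialization. For wide two-layer ReLU networks trained by perturbed gradient flow, the first effect is governed by $\sqrt{\lambda_1\lambda_2}$ and the second by $\lambda_1T$. In a Gaussian linear model with a dominant feature, their combination can produce double descent of unbounded size, and decoupling them eliminates it.

We have not proved Theorem 1(b) without seeds. We also give no finite-width rates, and we do not describe the risk inside the shrinking window around $\mu_c$.

## A Proof of Theorem 1

In this section the data are fixed and $m\to\infty$. The symbols $O$ and $o$ are meant in probability, uniformly over $t\le T$ and over solutions of (1). Constants $c,C>0$ do not depend on $m$. We write $\Lambda=\lambda_1+\lambda_2$.

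### A.1 Three identities

If $\psi(t)$ is absolutely continuous, then $\dot\psi=0$ almost everywhere on $\{\psi=0\}$. So the chain rule holds almost everywhere along (1), whichever values $g_{ij}$ are chosen at the kinks. Between seed times, this gives $\dot L=-|\dot\Theta|^2$ and
$$\frac d{dt}\|W\|_F^2=2\langle r,f\rangle-2\lambda_1\|W\|_F^2,\qquad\frac d{dt}|a|^2=2\langle r,f\rangle-2\lambda_2|a|^2. \tag{4}$$
Since $\langle r,f\rangle\le\|y\|_2^2/4$, solutions cannot blow up. They exist because the right side of (1) is upper semicontinuous with compact convex values.

Second, for every input $x$,
$$\dot f(x)=\langle K_t(x,\cdot),r\rangle-\Lambda f(x), \tag{5}$$
where
$$K_t(x,x_i)=\sum_j\mathrm{relu}(w_j^\top x)\,\mathrm{relu}(w_j^\top x_i)+x^\top x_i\sum_ja_j^2g_j(x)g_{ij}.$$
Here $g_j(x)\in[0,1]$ is the gate of neuron $j$ at $x$, with $g_j(x_i)=g_{ij}$. The matrix $\bar K_t=(K_t(x_i,x_{i'})/n)_{i,i'}$ is positive semidefinite, and $f$ is continuous at seed times.

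Third, for $q\in\mathbb R^n$ define
$$H_q(w)=\frac1n\sum_iq_i\,\mathrm{relu}(w^\top x_i),\qquad D(q)=\langle q,y\rangle-\frac12\|q\|_2^2 .$$
Write a network as $f(x)=\sum_jc_j\,\mathrm{relu}(\hat w_j^\top x)$, with $c_j=a_j|w_j|\neq0$ and unit vectors $\hat w_j$. Expanding the square gives
$$J_\lambda=D(q)+\frac12\|y-f-q\|_2^2+\sum_j|c_j|\big(\lambda-\mathrm{sign}(c_j)H_q(\hat w_j)\big). \tag{6}$$

### A.2 Proof of parts (a) and (c)

Set $S(t)=\frac m{2d}e^{-2\lambda_1t}$, and put $\nu=0$ in case (a). In both cases, $S(t)\ge m^c$ on $[0,T]$ for large $m$. Moreover, $\Lambda/S(t)\to\nu$ uniformly and $\Lambda T\to\infty$.

The matrix $\bar K=K/n$ is positive definite. Indeed, the functions $\zeta\mapsto\mathrm{relu}(\zeta^\top x_i)$ have kinks on distinct hyperplanes and are therefore linearly independent.

**The kernel is stable.** At initialization, $|a|=O(1)$, and the output $f_{\rm init}$ satisfies $\mathbb Ef_{\rm init}(x)^2=2|x|^2/d$. By (4), $|a|$ remains $O(1)$. By (5),
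$$\dot r=-\bar K_tr+\Lambda(y-r), \tag{7}$$
so $\|r\|_2\le\max\{\|r(0)\|_2,\|y\|_2\}=O(1)$. Hence $\max_j|h_j|=O(1)$.

Pad $W(0)$ with zero rows for the seeds. Then (1) gives
$$\|W(t)-e^{-\lambda_1t}W(0)\|_F=O(T).$$
So the feature vector $\mathrm{relu}(W(t)x)$ is within $O(T)|x|$ of $e^{-\lambda_1t}\mathrm{relu}(W(0)x)$, whose norm is $O(\sqrt{S(t)})|x|$. The second sum in $K_t$ contributes $O(1)|x|$. Therefore
$$\Big|\frac{K_t(x,x_i)}{S(t)}-k(x,x_i)\Big|\le\eta(x):=\max_{i'}|k_m(x,x_{i'})-k(x,x_{i'})|+O\Big(\frac T{\sqrt{S(T)}}\Big)|x|,$$
where $k_m(x,x')=\frac{2d}m\,\mathrm{relu}(W(0)x)^\top\mathrm{relu}(W(0)x')$. The variable $k_m(x,x_i)$ has mean $k(x,x_i)$ and variance $O(|x|^2/m)$. Thus $\eta\to0$ at the training inputs and in $L^2(P)$.

**The residual converges.** Let $r_\nu=\nu(\bar K+\nu I)^{-1}y$. Equation (7) becomes
$$\dot r=-S(t)\big[(\bar K+\nu I)(r-r_\nu)+o(1)\big].$$
Since $\int_0^TS\,dt\to\infty$, we get $r(T)\to r_\nu$.

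**The function converges.** Equation (7) also gives $\frac d{dt}\|r\|_2\le-(cS+\Lambda)\|r\|_2+\Lambda\|y\|_2$. Multiplying by $e^{-\Lambda(T-t)}$ and integrating yields
$$c\int_0^Te^{-\Lambda(T-t)}S(t)\|r\|_2\,dt\le\|r(0)\|_2+\|y\|_2=O(1).$$
Put $\alpha=\int_0^Te^{-\Lambda(T-t)}S(t)\,r\,dt$. Integrating (5), we obtain
$$f_T(x)=e^{-\Lambda T}f_{\rm init}(x)+\langle k(x,\cdot),\alpha\rangle+O(\eta(x)).$$
On the training inputs this reads $\bar K\alpha=y-r_\nu+o(1)$, so $\alpha\to(\bar K+\nu I)^{-1}y$. The same display now shows $\|f_T-f_\nu^{\rm ker}\|_P\to0$. ∎

### A.3 Proof of part (b)

Let $t_0=\log m/(2\lambda_1)$, so that $T-t_0\ge c\log m$. With probability tending to one, $\|W(0)\|_F^2\le3m$ and $|a(0)|^2\le3$. The seeds add a total of $o(1)$ to $\|W\|_F^2$ and to $L$. By (4), we then have $|\Theta|\le C$ and $L\le C$ on $[t_0,T]$. Consequently $\int_{t_0}^T|\dot\Theta|^2dt\le C$.

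**There is a window in which the flow barely moves.** Let $N=\lceil(\log\log m)^2\rceil$. Inside $[t_0,T]$, fix at least $c\log m/N$ consecutive windows of length $2N$ with integer endpoints. One of them, say $\mathcal I$, satisfies $\int_{\mathcal I}|\dot\Theta|^2dt\le CN/\log m$. Since $\|\dot r\|_2\le C|\Theta||\dot\Theta|$, Cauchy–Schwarz gives
$$\int_{\mathcal I}\|\dot r\|_2\,dt\le\frac{CN}{\sqrt{\log m}}=o(1). \tag{8}$$

Choose $t_1\in\mathcal I$ at which (1) holds and $|\dot\Theta(t_1)|=o(1)$, and set $q=r(t_1)$. By (4), both $\lambda_1\|W\|_F^2$ and $\lambda_2|a|^2$ equal $\langle q,f\rangle+o(1)$ at time $t_1$. Hence
$$L(\Theta_{t_1})=\tfrac12\|q\|_2^2+\langle q,y-q\rangle+o(1)=D(q)+o(1). \tag{9}$$

**No neuron has correlation much larger than $\lambda$ with $q$.** We claim that
$$\max_{|w|=1}|H_q(w)|\le\lambda+o(1). \tag{10}$$
Fix any mesh size. With probability at least $1-C(\log m)e^{-cN}\to1$, the directions of the seeds in the first half of *every* window form a net of the sphere with that mesh.

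Suppose the maximum in (10) exceeds $\lambda+3\delta$ for a fixed $\delta>0$. The function $H_q$ is $C$-Lipschitz. By the net property and (8), some seed $(w,a)$ in the first half of $\mathcal I$ has $|H|\ge\lambda+2\delta$ when it is added, where
$$H(t)=H_{r(t)}(\hat w(t)),\qquad\hat w=w/|w|.$$
After flipping the signs of $y$ and of all output weights if necessary, we may assume $H>0$. While $w\ne0$, the flow (1) gives
$$\dot a=|w|H-\lambda_2a,\qquad\frac d{dt}|w|=aH-\lambda_1|w|,\qquad\dot H=\frac a{|w|}\,|(I-\hat w\hat w^\top)h|^2+H_{\dot r}(\hat w).$$

The seed starts with $a=0$. As long as $w\ne0$ and $H>\lambda+\delta$, these equations imply $a\ge0$, $\frac d{dt}|w|\ge-\lambda_1|w|$, and $\dot H\ge-C\|\dot r\|_2$. By (8), both conditions persist until the end of $\mathcal I$.

For $\Gamma=\sqrt{\lambda_1}\,a+\sqrt{\lambda_2}\,|w|$ we obtain
$$\dot\Gamma=(H-\lambda)\big(\sqrt{\lambda_1}\,|w|+\sqrt{\lambda_2}\,a\big)\ge c\delta\,\Gamma .$$
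At the end of $\mathcal I$, this gives $\Gamma\ge\sqrt{\lambda_2}(\log m)^{-2}e^{c\delta N}\to\infty$. This contradicts $|\Theta|\le C$ and proves (10).

**Conclusion.** In the definition of $J_\lambda^*$ it suffices to consider networks with $J_\lambda\le\|y\|_2^2/2$. These have $\sum_j|c_j|\le C$. By (6) and (10), $J^*_\lambda\ge D(q)-o(1)$. Together with (9),
$$J_\lambda(\Theta_T)\le L(\Theta_T)\le L(\Theta_{t_1})+o(1)\le J_\lambda^*+o(1).$$
This proves part (b). ∎

## B Discussion and proofs for the Gaussian linear model

In Sections B.1–B.4, $n\to\infty$, and $O$ and $o$ are meant in probability. Let $V$ be the matrix with rows $v_i^\top$, and let $\xi_i=b^\top v_i+z_i$. The operator norm of $V$ is $O(\sqrt n)$. We write $1_\pm=\mathbf 1\{\pm u>0\}$ and $u_\pm=\mathrm{relu}(\pm u)$.

### B.1 Intuition for the risk expression (3)

The cheapest way to represent the dominant signal $\theta u$ is with two neurons, $\mathrm{relu}(\theta u)-\mathrm{relu}(-\theta u)$. Tilting one of them by a vector $\beta$ in the remaining coordinates costs
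$$\lambda\sqrt{\theta^2+|\beta|^2}-\lambda\theta\approx\frac\mu4|\beta|^2,$$
and barely changes the set on which it is active. So each neuron performs ridge regression on its own half of the data.

The kernel interpolant instead has a single linear part. Its nonlinear part acts on the training set like a multiple of the identity, apart from one direction, and is negligible on test inputs. This yields ridge regression on all of the data with penalty $\mu_0$.

### B.2 Proof of Theorem 2

The next two lemmas make this intuition precise. Both hold for any deterministic sequence $b$ of bounded norm, and hence for our random $b$.

**Lemma 1.** *Fix $\mu>0$ and let $\lambda=\theta\mu/2$. Define*
$$\beta_\pm=\arg\min_\beta\ 2\|1_\pm(\xi-V\beta)\|_2^2+\mu|\beta|^2,\qquad f^\star(x)=\theta u+1_+\beta_+^\top v+1_-\beta_-^\top v .$$
*Then $\|f-f^\star\|_P=o(1)$, uniformly over all networks with $J_\lambda\le J_\lambda^*+1/n$.*

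**Lemma 2.** *Fix $\nu\ge0$ and let $\hat\beta=\arg\min_\beta\|\xi-V\beta\|_2^2+(\mu_0+\nu)|\beta|^2$. Then $\|f_\nu^{\rm ker}-\theta u-\hat\beta^\top v\|_P=o(1)$.*

We also use the asymptotics of ridge regression. Suppose $\beta$ minimizes
$$\frac1N\sum_{i\le N}(\xi_i-\beta^\top v_i)^2+\mu|\beta|^2,$$
and $p/N\to\phi$. By [DW18, Theorem 2.1], the conditional mean of $|\Sigma^{1/2}(\beta-b)|^2$ given the design converges to $\mathcal R_\phi(\mu)$. In their notation, $1/\kappa$ is the companion Stieltjes transform at $-\mu$. Given the design, this error is a quadratic form in $O(N)$ standard Gaussians whose matrix has norm $O(1/N)$. It therefore converges in probability to the same limit.

The training inputs are almost surely nonzero and pairwise non-parallel. For each $n$, we apply Theorem 1 conditionally on the data, with $\tau/\theta$ in place of $\tau$. The threshold $2\lambda_1\tau/\theta=1$ is exactly $\mu=\mu_c$.

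For $\mu<\mu_c$, and for $\lambda_1=0$, the claim follows from Theorem 1(a) or (c), Lemma 2, and the ridge asymptotics with $\phi=\gamma$.

For $\mu>\mu_c$, Theorem 1(b) and Lemma 1 reduce the claim to computing
$$R(f^\star)=\tfrac12|\Sigma^{1/2}(\beta_+-b)|^2+\tfrac12|\Sigma^{1/2}(\beta_--b)|^2 .$$
Given the $u_i$, the vector $\beta_\pm$ is a ridge estimate from $N_\pm=(\frac12+o(1))n$ examples, with penalty $\mu n/(2N_\pm)\to\mu$. The derivative of a ridge estimate $\beta$ in its penalty $\mu$ has norm at most $|\beta|/\mu$, so we may replace this penalty by $\mu$. Hence $R(f^\star)\to\mathcal R_{2\gamma}(\mu)$. ∎

### B.3 Proof of Lemma 1

Let $e=y-f^\star$ on the training set. The normal equations for $\beta_\pm$ are
$$\frac1nV^\top(1_\pm e)=\frac\mu2\beta_\pm . \tag{11}$$
We have $\|u_\pm\|_2^2=(\frac12+o(1))s$ and $\|u_\pm\|_4=O(\sqrt s)$.

**Step 1: Bounds on the ridge estimates.** We show that
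$$|\beta_\pm|+\|e\|_4+\|V\beta_\pm\|_4=O(1),\qquad\langle e,u_\pm\rangle=O(\sqrt{s/n}). \tag{12}$$
Condition on the $u_i$. Comparison with $\beta=0$ gives $\mu|\beta_\pm|^2\le2\|\xi\|_2^2$, so $|\beta_\pm|$ has bounded moments.

Let $\beta^{(i)}$ be the estimate for the half containing example $i$, computed without that example. It has bounded moments and is independent of $(v_i,z_i)$. The Sherman–Morrison formula gives $|e_i|\le|\xi_i-v_i^\top\beta^{(i)}|$, so $\mathbb Ee_i^4\le C$. On its own half, $v_i^\top\beta_\pm=\xi_i-e_i$. On the other half, $v_i$ is independent of $\beta_\pm$. This proves the first bound.

Replacing $(v_i,z_i)$ by $(-v_i,-z_i)$ preserves the distribution of the data. It flips the sign of $e_i$ and leaves the other residuals unchanged. Given their magnitudes, the residuals thus have independent uniform signs, and a second-moment computation gives the second bound.

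**Step 2: Few examples are close to a kink.** For $w=(w_u,w_v)\ne0$ with $|w_v|\le|w_u|$, let
$$\Delta_w(x)=\mathrm{relu}(w^\top x)-\mathbf 1\{w_uu>0\}\,w^\top x .$$
This vanishes if $w_v=0$. Otherwise, with $\tilde w=w_v/|w_v|$,
$$0\le\Delta_w(x)\le|w_v^\top v|\,\mathbf 1\{|u|\le|\tilde w^\top v|\}.$$
If the indicator equals one, then $|u|\le s^{1/4}$ or $|\tilde w^\top v|\ge s^{1/4}$. This happens with probability $O(s^{-1/4})$. By the bound on the operator norm of $V$, it also happens for at most a fraction $O(s^{-1/4})$ of the training examples, uniformly in $\tilde w$. Hölder's inequality gives, uniformly in $w$,
$$\|\Delta_w\|_{4/3}+\|\Delta_w\|_P=o(1)|w_v|,\qquad\|\Delta_w\|_2=o(1)\|Vw_v\|_4 . \tag{13}$$

**Step 3: Matching primal and dual values.** Set
$$J^\circ=2\lambda\theta+\frac12\|e\|_2^2+\frac\mu4\big(|\beta_+|^2+|\beta_-|^2\big).$$
By (12) and (13), the network
$$\mathrm{relu}(\theta u+\beta_+^\top v)-\mathrm{relu}(-\theta u-\beta_-^\top v)$$
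is within $o(1)$ of $f^\star$ in $\|\cdot\|_2$. Since $\lambda\sqrt{\theta^2+|\beta|^2}\le\lambda\theta+\frac\mu4|\beta|^2$, we get $J_\lambda^*\le J^\circ+o(1)$.

Let $\lambda_\pm=\lambda\big(1-|\beta_\pm|^2/(2\theta^2)\big)$. These numbers lie in $(0,\lambda]$ with probability tending to one. Define $q$ by adding multiples of $u_+$ and $u_-$ to $e$, chosen so that
$$\langle q,u_\pm\rangle=\pm\lambda_\pm .$$
By (12), $\|q-e\|_4=O(\theta/\sqrt s+n^{-1/2})=o(1)$. By (11), $\langle e,\xi\rangle=\|e\|_2^2+\frac\mu2(|\beta_+|^2+|\beta_-|^2)$. Therefore
$$D(q)=\theta(\lambda_++\lambda_-)+\langle e,\xi\rangle-\tfrac12\|e\|_2^2+o(1)=J^\circ+o(1). \tag{14}$$

**Step 4: The excess cost of a neuron.** Consider a neuron with unit direction $w$ and output sign $\varsigma\in\{+,-\}$. Call it *good* if $\varsigma w_u\ge|w_v|$, and *bad* otherwise.

A bad neuron has $\varsigma w_u\le1/\sqrt2$. Dropping its $v$-component changes $H_q(w)$ by at most $\|q\|_2\|Vw_v\|_2=O(1)$. So $\varsigma H_q(w)\le\lambda/\sqrt2+O(1)$. Since $\lambda\to\infty$, with probability tending to one all bad neurons satisfy
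$$\lambda-\varsigma H_q(w)\ge\lambda/4 . \tag{15}$$

For a good neuron, put $\beta=\varsigma\theta w_v$. By (11), (13), and $\|q\|_4=O(1)$,
$$\varsigma H_q(w)=\lambda_\varsigma|w_u|+\frac\mu{2\theta}\big(\beta^\top\beta_\varsigma+o(1)|\beta|\big).$$
Now use $|w_u|\le1-|\beta|^2/(2\theta^2)$ and $\lambda/(2\theta^2)=\mu/(4\theta)$. Uniformly over good neurons,
$$\lambda-\varsigma H_q(w)\ge\frac\mu{4\theta}\Big(|\beta-\beta_\varsigma|^2-o(1)\big(|\beta|+|\beta|^2\big)\Big)\ge\frac\mu{8\theta}\Big(|\beta-\beta_\varsigma|^2-o(1)\Big). \tag{16}$$

**Step 5: The structure of near-minimizers.** Let $f(x)=\sum_jc_j\,\mathrm{relu}(w_j^\top x)$, with unit vectors $w_j$, satisfy $J_\lambda\le J_\lambda^*+1/n$. Define $\varsigma_j$ and $\beta_j$ as in Step 4. By Step 3, $\sum_j|c_j|\le3\theta$ with probability tending to one. Inserting (14)–(16) into (6) yields
$$\|f-f^\star\|_2=o(1),\qquad\sum_{\rm good}|c_j|\,|\beta_j-\beta_{\varsigma_j}|^2=o(\theta),\qquad\sum_{\rm bad}|c_j|=o(1/\theta). \tag{17}$$
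By Cauchy–Schwarz and (12), it follows that
$$\sum_{\rm good}|c_j||\beta_j-\beta_{\varsigma_j}|=o(\theta),\qquad\sum_{\rm good}|c_j||w_{j,v}|=O(1),\qquad\sum_{\rm good}|c_j||w_{j,v}|^2=O(1/\theta). \tag{18}$$

Define $A_\pm$ by $\sum_jc_j\,\mathrm{relu}(w_{j,u}u)=A_+u_+-A_-u_-$. Let $M_\pm$ be the sum of $|c_j|$ over the good neurons of sign $\pm$. Since $1-|w_{j,u}|\le|w_{j,v}|^2$, we have $|A_\pm-M_\pm|=O(1/\theta)$.

Beyond $c_j\,\mathrm{relu}(w_{j,u}u)$, a good neuron contributes
$$\frac{|c_j|}\theta\,1_{\varsigma_j}\,\beta_j^\top v+c_j\Delta_{w_j}(x)$$
to $f$. A bad neuron contributes at most $|c_j||w_{j,v}^\top v|$ in absolute value. By (13), (17), and (18),
$$f-f^\star=\sum_\pm\Big[\pm(A_\pm-\theta)u_\pm+\Big(\frac{M_\pm}\theta-1\Big)1_\pm\beta_\pm^\top v\Big]+F,\qquad\|F\|_{4/3}+\|F\|_P=o(1). \tag{19}$$

Take the empirical inner product of (19) with $u_\pm/\sqrt s$, whose $\|\cdot\|_4$-norm is $O(1)$. The left side is $o(1)$ by (17), so
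$$\sqrt s\,|A_\pm-\theta|\le O\big(|M_\pm/\theta-1|\big)+o(1)\le O\big(|A_\pm-\theta|/\theta\big)+o(1).$$
Hence $\sqrt s\,|A_\pm-\theta|=o(1)$ and $M_\pm/\theta=1+o(1)$. Every term on the right side of (19) now has $\|\cdot\|_P$-norm $o(1)$. ∎

### B.4 Proof of Lemma 2

Let $\mathbf u=(u_i)_i$, $\ell=(|x_i|)_i$, and $\Sigma_x=\mathrm{diag}(s,\Sigma)$. By Gaussian concentration and $s\le n^{1/4}$, the following hold for all $i\ne j$ with probability tending to one:
$$u_i^2\le s\log^2n,\qquad|x_i^\top x_j|\le\sqrt n\log n,$$
$$\ell_i^2=(1+o(1))\operatorname{tr}\Sigma,\qquad x_i^\top\Sigma_xx_i=\operatorname{tr}(\Sigma^2)+o(n).$$
Matrix errors below are in operator norm.

**Step 1: The Gram matrix.** If $t$ is the cosine of the angle between $x$ and $x'$, then
$$\mathbb E|\zeta^\top x||\zeta^\top x'|=\tfrac2\pi|x||x'|\big(\sqrt{1-t^2}+t\arcsin t\big).$$
Expanding in $t$ gives
$$k(x,x')=x^\top x'+\frac2\pi|x||x'|+\frac{(x^\top x')^2}{\pi|x||x'|}+k_4(x,x'),\qquad|k_4(x,x')|\le\frac{C(x^\top x')^4}{|x|^3|x'|^3}. \tag{20}$$
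Here $k_4(x,x)=(1-3/\pi)|x|^2$. The off-diagonal entries of the Gram matrix of $k_4$ are $O(\log^4n/n)$. That matrix therefore equals $(1-3/\pi)(\operatorname{tr}\Sigma)I+o(n)$.

Theorem 2.1 of [EK10], applied to the function $t\mapsto t^2$, states that
$$\big((v_i^\top v_j)^2\big)_{i,j}=\operatorname{tr}(\Sigma^2)\mathbf 1\mathbf 1^\top+(\operatorname{tr}\Sigma)^2I+o(n^2).$$
Replacing $v_i^\top v_j$ by $x_i^\top x_j$ adds the matrices $2\,\mathrm{diag}(\mathbf u)VV^\top\mathrm{diag}(\mathbf u)$ and $(u_i^2u_j^2)_{i,j}$. Both have norm $o(n^2)$. Thus the matrix $Q_{ij}=(x_i^\top x_j)^2/(\ell_i\ell_j)$ satisfies
$$Q=\frac{\operatorname{tr}(\Sigma^2)}{(\operatorname{tr}\Sigma)^2}\,\ell\ell^\top+(\operatorname{tr}\Sigma)I+o(n),$$
and has norm $O(n)$. With $\tilde\mu=\mu_0+\nu>0$, we conclude that
$$K+n\nu I=\mathbf u\mathbf u^\top+c_n\ell\ell^\top+B,\qquad B=VV^\top+n\tilde\mu I+E,$$
where $c_n\to2/\pi$ and $E$ is symmetric with norm $o(n)$. All eigenvalues of $B$ are of order $n$.

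**Step 2: The coefficients.** Let $\alpha=(K+n\nu I)^{-1}y$ and $\alpha^\circ=(VV^\top+n\tilde\mu I)^{-1}\xi$. Then $|\alpha^\circ|=O(n^{-1/2})$ and $V^\top\alpha^\circ=\hat\beta$. Put
$$Z=\big[\mathbf u/\sqrt s,\ \ell/\sqrt n\big]\in\mathbb R^{n\times2},\qquad\chi=\big(\sqrt s\,(\mathbf u^\top\alpha-\theta),\ c_n\sqrt n\,\ell^\top\alpha\big).$$
Since $y=\theta\mathbf u+\xi$, the equation for $\alpha$ reads $B\alpha+Z\chi=\xi$. Equivalently,
$$\alpha-\alpha^\circ=-B^{-1}(Z\chi+E\alpha^\circ),\qquad|E\alpha^\circ|=o(\sqrt n). \tag{21}$$

We use three observations.

- The matrix $Z^\top Z/n$ converges to a positive diagonal matrix, so $Z^\top B^{-1}Z\succeq cI$ with probability tending to one.
- By the definition of $\chi$, we have $Z^\top\alpha=\big(\theta/\sqrt s+\chi_1/s,\ \chi_2/(c_nn)\big)=o(1)(1+|\chi|)$.
- Replacing $(v_i,z_i)$ by $(-v_i,-z_i)$ preserves $Z$ and flips only the $i$-th entry of $\alpha^\circ$. The conditional second moment of $Z^\top\alpha^\circ$ over these signs is $O(\log^2n/n)$, so $Z^\top\alpha^\circ=o(1)$.

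Multiplying (21) by $Z^\top$ now gives $\chi=o(1)$. Then (21) gives $|\alpha-\alpha^\circ|=o(n^{-1/2})$. In particular, $|\alpha|=O(n^{-1/2})$ and $\sum_i|\alpha_i|=O(1)$.

**Step 3: The predictions.** With $M=\sum_i\alpha_ix_ix_i^\top/\ell_i$, the expansion (20) gives
$$f_\nu^{\rm ker}(x)=(\mathbf u^\top\alpha)u+(V^\top\alpha)^\top v+\frac2\pi(\ell^\top\alpha)|x|+\frac{x^\top Mx}{\pi|x|}+\sum_i\alpha_ik_4(x,x_i).$$
By Step 2, the first three terms equal $\theta u+\hat\beta^\top v+o(1)$ in $L^2(P)$.

For the fourth term, note that $\|M\|_F^2=\alpha^\top Q\alpha=O(1)$. So the variance of $x^\top Mx$ over the test input is $O(s^2)=o(n)$. Its mean is
$$\sum_i\alpha_i\frac{x_i^\top\Sigma_xx_i}{\ell_i}=\frac{\operatorname{tr}(\Sigma^2)}{\operatorname{tr}\Sigma}\,\ell^\top\alpha+o(\sqrt n)\sum_i|\alpha_i|=o(\sqrt n).$$
The $L^4$ and $L^2$ norms of a Gaussian quadratic form are comparable, and $\mathbb E|x|^{-2k}=O(n^{-k})$ for every fixed $k$. By Hölder's inequality, the fourth term is $o(1)$ in $L^2(P)$.

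Finally, $x^\top x_i$ is Gaussian with variance $O(n)$. Hence (20) gives $\|k_4(\cdot,x_i)\|_P=O(1/n)$ uniformly in $i$, and the last term is $O(1/n)$. ∎

### B.5 The shape of the ridge risk

**Lemma 3.** *The function $\mathcal R_\phi$ is strictly decreasing for $\mu<\phi\sigma^2/\rho^2$ and strictly increasing for $\mu>\phi\sigma^2/\rho^2$. Its minimum value is strictly increasing in $\phi$. Moreover, $\mathcal R_\phi(\mu)\to\rho^2\int t\,dG$ as $\mu\to\infty$, and $\mathcal R_1(\mu)\to\infty$ as $\mu\to0$.*

*Proof.* The equation $\mu/\kappa+\phi I_1=1$ shows that $\kappa$ is unique and strictly increasing in $\mu$. Differentiating (2) gives
$$\frac{d\mathcal R_\phi}{d\kappa}=\frac{2(\rho^2\mu-\phi\sigma^2)}{(1-\phi I_2)^2}\int\frac{t^2}{(t+\kappa)^3}\,dG(t),$$
which proves the first claim.

At the minimizer, $\phi\sigma^2=\rho^2\kappa(1-\phi I_1)$. This yields
$$\mathcal R_\phi=\rho^2\kappa I_1,\qquad\frac1\phi=I_1+\frac{\sigma^2}{\rho^2\kappa}.$$
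By the second equation, $\kappa$ strictly increases with $\phi$. Since $\kappa I_1$ strictly increases with $\kappa$, so does the minimum value.

As $\mu\to\infty$, we have $\kappa\to\infty$, which gives the first limit. For $\phi=1$, the function $\kappa(1-I_1)$ is positive and increasing on $(0,\infty)$. So $\mu\to0$ forces $\kappa\to0$ and $I_2\to1$, which gives the second limit. ∎

### B.6 Proof of Proposition 1

For a small $\varepsilon>0$, let $G$ put mass $1-\varepsilon$ at $1$ and mass $\varepsilon$ at $\varepsilon^{-3}$. Let $\rho^2=\varepsilon\sigma^2$. Then $\int t\,dG$ and $\mu_0$ are of order $\varepsilon^{-2}$.

Take $\phi\in\{1/2,1\}$ and $\mu=\mu_0$. Since $\mu_0\le\kappa\le\mu_0+\int t\,dG$, the solution $\kappa$ is also of order $\varepsilon^{-2}$. Therefore
$$I_2\le\varepsilon+\kappa^{-2}\le C\varepsilon,\qquad\kappa(I_1-I_2)=\int\frac{t\kappa^2}{(t+\kappa)^2}\,dG\le1+\varepsilon^4\kappa^2\le C .$$
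By (2), both $\mathcal R_{1/2}(\mu_0)$ and $\mathcal R_1(\mu_0)$ are at most $C\varepsilon\sigma^2$.

By Lemma 3, $\mathcal R_1(\mu)$ tends to a limit of at least $\sigma^2/\varepsilon$ as $\mu\to\infty$, and to infinity as $\mu\to0$. Choose $\varepsilon$ small and $\mu_2=\mu_0$. Then take $\mu_1$ large, $\mu_3$ small, and $\tau>1/\mu_3$. ∎

### B.7 Proof of Proposition 2

(a) The condition is equivalent to $\mu_c<\bar\mu$. If it holds, choose $\mu''<\mu_c<\mu<\mu'<\bar\mu$. By Lemma 3 and the definition of $\bar\mu$, the value $\bar R(\mu)$ exceeds both $\bar R(\mu')$ and $\bar R(\mu'')$.

Conversely, suppose $\mu''<\mu<\mu'$ and $\bar R(\mu)>\max\{\bar R(\mu'),\bar R(\mu'')\}$. Since $\bar R$ is constant below $\mu_c$, we have $\mu>\mu_c$. The inequality $\bar R(\mu)>\bar R(\mu')$ then forces $\mu<\mu_*$. Since $\mathcal R_{2\gamma}$ decreases on $(0,\mu_*)$, the point $\mu''$ must lie below $\mu_c$. Thus $\mathcal R_{2\gamma}(\mu)>\mathcal R_\gamma(\mu_0)$, and $\mu_c<\mu\le\bar\mu$.

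(b) This ratio gives $\mu_c=\mu_*\ge\bar\mu$, so there is no double descent by (a). The infimum of $\bar R$ is then
$$\min\{\mathcal R_{2\gamma}(\mu_*),\ \mathcal R_\gamma(\mu_0)\},$$
which is a lower bound on (3) for every $\omega$ and $\tau$.

(c) The curve is a restriction of the U-shaped function $\mathcal R_\gamma$. If $\mu_0<\gamma\sigma^2/\rho^2$, it attains the minimum of $\mathcal R_\gamma$. By Lemma 3, this minimum is strictly smaller than both $\mathcal R_\gamma(\mu_0)$ and $\mathcal R_{2\gamma}(\mu_*)$. ∎

### B.8 Proof of Proposition 3

Every sufficiently small $\tau'$ gives the value $\mathcal R_\gamma(\mu_0)$. The branch $\mathcal R_{2\gamma}(\mu)$ is reached for some $\tau'\le\tau$ exactly when $\mu>\mu_c$. This proves the formula.

At levels below $\mathcal R_\gamma(\mu_0)$, a sublevel set of $\bar R_{\rm es}$ is the intersection of $(\mu_c,\infty)$ with a sublevel set of $\mathcal R_{2\gamma}$. By Lemma 3, this is an interval. At all other levels, the sublevel set is $(0,\infty)$. A curve whose sublevel sets are all intervals has no double descent. ∎
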